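# The Global Error of Micro–Macro Transformations of Railway Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A micro–macro transformation replaces the running and headway times of a railway network by multiples of a coarse time unit $\Delta$. We ask how well a transformation that is fixed before the demand is known can preserve the optimal value of the track allocation problem. Consider a double-track network with $n$ stations, direction-independent running times and headways $O(\Delta)$, used by at most $m$ trains of one type that choose their routes and may wait. We prove that the best possible worst-case error is $\Theta(\sqrt n+m)\,\Delta$. The upper bound is attained by a polynomial-time extension of cumulative rounding, under which every macroscopic timetable can be retranslated with a delay of at most $\Delta$. The lower bound holds for every choice of macroscopic times. In particular, integer edge lengths can preserve all distances of an undirected weighted graph within an additive $O(\sqrt n)$, and in general no better.

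## 1 Introduction

Railway infrastructure data are much finer than the time grids on which timetables can be optimized. One therefore builds a *macroscopic* network, whose times are multiples of a large unit $\Delta$, and optimizes there in place of the *microscopic* network. This is justified only if the two optimal values are close and macroscopic solutions can be translated back.

Schlechte et al. [12] introduced *cumulative rounding*, which keeps the error along a given route below $\Delta$. Blanco and Schlechte [3] asked how rounding affects the optimization problem as a whole. They proved that route-wise, local and global optimality are incompatible. They also showed that cumulative rounding can underestimate the optimum, and suggested that this may be very hard to prevent. In this paper, we determine the order of the smallest global error that can be guaranteed when one macroscopic network has to serve all demands. In contrast to [3], routes are part of the optimization, so each track receives a single macroscopic running time.

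For one train, the task is to find integer edge lengths that preserve all distances in a graph. Roundings of this kind are studied in [8, 9]. In [9], it is shown that trees admit an error below 2 on every path, and that it is NP-hard to decide whether a general graph admits an error below 1 on every shortest path. The strongest general result we know is due to Bodwin et al. [5], who bound the hereditary discrepancy of unique shortest paths in an undirected graph by $\tilde O(n^{1/4})$. By [11], this gives a rounding with error $\tilde O(n^{1/4})$ on every originally shortest path. It does not control the optimal value, because other paths may become much shorter. A different line of work, see [13], asks how large integer lengths must be in order to preserve which paths are shortest. We are not aware of an earlier sublinear bound on the distance error in general graphs. We show that its true order is $\sqrt n$, so preserving optimal values is polynomially harder than preserving the lengths of optimal routes.

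Section 2 describes the model. In Sect. 3 we give a transformation with error $O(\sqrt n+m)\Delta$ for bounded headways, which underestimates by at most $\Delta$. For small treewidth, the term $\sqrt n$ improves. In Sect. 4 we prove the matching lower bound by a discrete rigidity argument. Section 5 obtains the same square-root law for acyclic event networks, which describe traffic with fixed train orders. Finally, Sect. 6 treats retranslatable transformations of planar and one-way networks.

## 2 Our Setting

We normalize $\Delta=1$. Microscopic times are multiples of $\delta=1/k$. Our upper bounds do not depend on $k$, and our lower bounds hold already for $k=2$.

A *network* is a connected simple undirected graph with $n$ stations. Each track $j$ has a running time $t_j>0$ and a headway time $h_j>0$. Tracks are double, so trains in opposite directions do not interact. A *route* is a simple path. A *demand* consists of $m$ trains, each with an origin, a different destination and a release time. A *timetable* gives each train a route and an entry time for every track of that route, subject to three conditions:

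1. No train departs before its release time.
2. A train enters its next track at least $t_j$ after entering track $j$. Waiting at stations is allowed.
3. Two trains that enter track $j$ in the same direction do so at least $h_j$ apart.

The problem $P_\delta$ is to minimize the last arrival time, and $v(P_\delta)$ is its optimal value.

A *transformation* assigns nonnegative integers $T_j$ and $H_j$ to every track. It may depend on the whole network, but not on the demand. The macroscopic problem $P_\Delta$ uses these times and integer entry times. The *global error* on a demand is $|v(P_\Delta)-v(P_\delta)|$. For a route $R$, we write $t(R)$ and $T(R)$ for its total running times, and $\varepsilon(R)=T(R)-t(R)$.

A transformation has *margin* $c$ if every macroscopic timetable can be turned into a microscopic one, with the same routes and train orders, in which no train arrives more than $c$ later. Then $v(P_\delta)\le v(P_\Delta)+c$. An integer margin can be removed by postponing all macroscopic release times by $c$. This raises $v(P_\Delta)$ by exactly $c$, and the retranslated timetable can then be moved $c$ earlier, so no arrival time is underestimated.

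## 3 Cumulative Rounding on a Network

Break ties between microscopic shortest routes lexicographically, that is, by a symbolic perturbation of the running times. We call the resulting unique shortest routes *canonical*. Subroutes of canonical routes are canonical. Hence two canonical routes that meet do so in a single common subroute.

Our transformation is determined by an ordered list of oriented canonical routes, called *lines*. The *owner* of a station is the first line that contains it, if there is one. For an owned station $x$, let $\tau(x)$ be the running time from the start of its owner to $x$, and let $\varphi(x)=\lceil\tau(x)\rceil-\tau(x)\in[0,1)$. A track is *internal* if it lies on a line that owns both of its ends. Every other track is a *link*. We set $H_j=\lceil h_j\rceil$ and

$$
T_{xy}=\begin{cases}\bigl|\lceil\tau(y)\rceil-\lceil\tau(x)\rceil\bigr| & \text{if } xy \text{ is internal},\\[2pt] \lceil t_{xy}\rceil+1 & \text{if } xy \text{ is a link.}\end{cases}
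$$

Thus internal tracks are rounded cumulatively. If $xy$ is internal and its line runs from $x$ to $y$, then

$$T_{xy}-t_{xy}=\varphi(y)-\varphi(x). \tag{1}$$

A *run* of a route is a maximal nonempty sequence of consecutive internal tracks. A run follows one line in one direction, so by (1) its error lies in $(-1,1)$.

Covering shortest paths by a few base paths is a technique of Kogan and Parter [10], and it is applied to discrepancy in [5]. The additional unit on the links is what allows us to control all routes, and not only the canonical ones.

**Lemma 1** *For every list of lines, the transformation has margin 1.*

*Proof* For a track traversed from $x$ to $y$, define an entry delay $a(xy)$ and an exit delay $b(xy)$ by

$$
(a,b)=\begin{cases}(1,\,0) & \text{on a link},\\ (1-\varphi(x),\,1-\varphi(y)) & \text{on an internal track, along its line},\\ (\varphi(x),\,\varphi(y)) & \text{on an internal track, against its line.}\end{cases}
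$$

All delays lie in $[0,1]$. In each case $a(xy)+t_{xy}\le T_{xy}+b(xy)$, by (1) and the choice of $T$ on links.

For consecutive tracks $xy$ and $yz$ of a route, we have $b(xy)\le a(yz)$. This is clear if one of them is a link. Otherwise both lie on the owner of $y$. Since $x\ne z$, they are traversed in the same direction, and equality holds.

Given a macroscopic timetable, postpone every entry into $xy$ by $a(xy)$. The two inequalities show that the microscopic running times are respected and that each train arrives at most one unit later. All trains entering a track in the same direction are postponed equally, so orders and headways are preserved. □

**Lemma 2** *Let $R$ be a canonical route. Suppose that $s$ of its stations have no owner and that the others have $q$ different owners. Then $R$ has at most $2q+s$ links and at most $2q+1$ runs. In particular, $\varepsilon(R)\le 6q+2s+1$.*

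*Proof* At most $s$ links of $R$ have no owned end. Consider any other link of $R$, and let $\Lambda$ be the first line containing one of its ends. Then $\Lambda$ owns that end. If the other end were also on $\Lambda$, then $\Lambda$ would own both ends. It would also contain the track, which is the canonical route between them, and the track would be internal. So the link has exactly one end on $\Lambda$. Since $R\cap\Lambda$ is a subroute, each owner accounts for at most two such links.

Every run except possibly the last is followed by a link with an owned end, so there are at most $2q+1$ runs. Finally, each link has error less than 2 and each run has error less than 1. □

**Theorem 1** *For every network, one can compute in polynomial time a transformation with margin 1 such that $\lfloor t_j\rfloor\le T_j\le\lceil t_j\rceil+1$ for all $j$ and, for every demand of $m$ trains,*

$$-1\le v(P_\Delta)-v(P_\delta)\le 7\sqrt n+2Hm,\qquad\text{where } H=\max_j\lceil h_j\rceil .$$

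*Proof* Start with the empty list. While some canonical route has more than $\sqrt{3n}$ stations without an owner, append it. This produces at most $\sqrt{n/3}$ lines. By Lemma 2, every canonical route $R$ then satisfies

$$\varepsilon(R)\le 6\sqrt{n/3}+2\sqrt{3n}+1\le 7\sqrt n+1. \tag{2}$$

Lemma 1 gives the margin and the first inequality.

For the second, we schedule the trains one after another on their canonical routes without intermediate waiting, as in greedy direct routing [6]. Two trains can conflict only on their common subroute, and only if they traverse it in the same direction. The difference of their entry times is then the same on all common tracks. Hence each scheduled train excludes at most $2H-1$ integer departure times for a later one.

Train $i$, with release time $r_i$ and canonical route $R_i$, can therefore arrive by

$$\lceil r_i\rceil+(2H-1)(m-1)+T(R_i)\le r_i+t(R_i)+7\sqrt n+2Hm .$$

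Since $r_i+t(R_i)\le v(P_\delta)$, the claim follows. □

On networks with small separators, another choice of lines does much better.

**Corollary 1** *Every network of treewidth $w$ has a transformation with margin 1 whose global error on every demand of $m$ trains is at most $O(w^2\log^2 n)+2Hm$.*

*Proof* By [4], there is a rooted tree on the stations, with $\kappa=O(w\log n)$ levels, such that every track joins a station to one of its ancestors. We count each station as its own ancestor and descendant. The highest station of any route is then an ancestor of all its stations.

For a station $x$ and an ancestor $y$, make the canonical route from $x$ to $y$ a line if all its stations other than $y$ are descendants of $x$. Call $x$ its *foot*. This includes the one-station line at $x$. List the lines by increasing depth of their feet. Every station $z$ then has an owner, and the foot of that owner is an ancestor of $z$.

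Let $z$ lie on a canonical route $R$, between an end $o$ of $R$ and the highest station of $R$. We claim that the foot of the owner of $z$ is an ancestor of $o$. Let $x$ be the highest station of $R$ between $o$ and $z$. It is an ancestor of both, so we are done if $x=z$. Otherwise, follow $R$ from $x$ through $z$ to the first station $y$ that is not a descendant of $x$. Such a station exists, because $x$ is not the highest station of $R$. It is adjacent to a descendant of $x$, so it is an ancestor of $x$. The subroute from $x$ to $y$ is thus a line with foot $x$ that contains $z$. The foot of the owner of $z$ is therefore an ancestor of $x$, and hence of $o$.

The two ends of $R$ have at most $2\kappa$ ancestors, and each is the foot of at most $\kappa$ lines. Lemma 2 gives $\varepsilon(R)\le12\kappa^2+1$, which replaces (2) in the previous proof. □

## 4 A Rigid Instance

We now show that the term $\sqrt n$ is necessary, even for a single train and even if no retranslation is required. Our network has three overlapping families of tied shortest routes. Each family forces the macroscopic times to be close to the differences of a potential. Together, these potentials describe a deformation of the plane that hardly stretches anything, while integrality forces it to rotate at every point. The following lemma shows that such a deformation must move some point far.

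For a function $u$ on a grid, write $\partial_1u(i,j)=u(i+1,j)-u(i,j)$ and $\partial_2u(i,j)=u(i,j+1)-u(i,j)$.

**Lemma 3** *Let $L\ge10$ and $U=(u_1,u_2)\colon\{0,\dots,L\}^2\to\mathbb R^2$. On $Q=\{0,\dots,L-1\}^2$, define*

$$\sigma=|\partial_1u_1|+|\partial_2u_2|+|\partial_2u_1+\partial_1u_2| .$$

*Suppose that $\sigma$ is integer-valued and that $|\partial_2u_1|\ge\frac12$ on $Q$. If $|u_1|,|u_2|\le K$ everywhere and $\sum_Q\sigma\le KL$, then $K>10^{-6}L$.*

This is a weak form of Korn's inequality, whose $L^1$ version is false, see [7]. The proof uses discrete versions of two ideas from analysis: two-point estimates for functions of bounded deformation [2], and area estimates for monotone maps [1].

*Proof* Extend $\sigma$ by zero outside $Q$, and let $\eta=1/400$. Call $x\in Q$ *good* if the following holds for every integer $r\ge1$. The sum of $\sigma$ over the square $\{y:\|y-x\|_\infty\le r\}$ is at most $\eta r^2$, and its sums over the middle row and over the middle column of this square are each at most $\eta r$.

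*Most points are good.* For each point that violates the condition on squares, choose a violating square. Select disjoint squares among these greedily, by decreasing radius. Every violating point is then within distance $2r$ of the center of a selected square of some radius $r$. Since $(4r+1)^2\le25r^2$, there are at most $25KL/\eta$ such points. The same argument within rows, and within columns, gives at most $5KL/\eta$ points each. So at most $35KL/\eta$ points of $Q$ are not good.

*A monotone map.* We claim that any two good points $x,y$, with $r=\|y-x\|_\infty$, satisfy

$$|\langle U(y)-U(x),\,y-x\rangle|\le5\eta r^2. \tag{3}$$

If they share a row or a column, this follows directly from the definition. Otherwise they are opposite corners of a rectangle $[i_0,i_1]\times[j_0,j_1]$. Summing over $i_0\le i<i_1$ and $j_0\le j<j_1$ gives

$$\sum_{i,j}(\partial_2u_1+\partial_1u_2)(i,j)=\sum_i\bigl(u_1(i,j_1)-u_1(i,j_0)\bigr)+\sum_j\bigl(u_2(i_1,j)-u_2(i_0,j)\bigr).$$

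The left side has absolute value at most $\eta r^2$. On the right, each value of $u_1$ is taken in the row of $x$ or of $y$, and differs by at most $\eta r$ from the value at that point. The same holds for $u_2$ and columns. Replacing these at most $4r$ values by the values at $x$ and $y$ turns the right side into $\pm\langle U(y)-U(x),y-x\rangle$. This proves (3).

Hence $W(x)=U(x)+5\eta x$ satisfies

$$\langle W(x)-W(y),\,x-y\rangle\ge0\qquad\text{for all good } x,y. \tag{4}$$

*Rotation separates the images.* Call $x$ *very good* if it and its four neighbors are good. There are at least $(L-2)^2-175KL/\eta$ very good points. Since $\sigma$ is integer-valued and $\eta<1$, it vanishes on the $3\times3$ square around such a point $x$, and this square lies in $Q$.

Put $\omega=\partial_2u_1(x)=-\partial_1u_2(x)$. The vanishing of $\partial_1u_1$ gives $\partial_2u_1(x-(1,0))=\omega$. The vanishing of $\partial_2u_2$ gives $\partial_1u_2(x-(0,1))=-\omega$. As $\partial_2u_1+\partial_1u_2$ also vanishes at these two points, we obtain

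$$U(x+z)-U(x)=\omega z^\perp\qquad\text{for } z\in\{(\pm1,0),(0,\pm1)\},\quad z^\perp=(z_2,-z_1).$$

Let $y\ne x$ be another very good point, and let $r=\|x-y\|_\infty$. Choose $z$ such that $\omega\langle z^\perp,x-y\rangle=-|\omega|r\le-r/2$. Applying (4) to $x+z$ and $y$, and using $\langle z^\perp,z\rangle=0$, we get

$$0\le\bigl\langle W(x)-W(y)+5\eta z+\omega z^\perp,\;x-y+z\bigr\rangle\le 2r\bigl(2\|W(x)-W(y)\|_\infty+5\eta\bigr)-\frac r2 .$$

Thus $\|W(x)-W(y)\|_\infty>1/10$.

All values of $W$ lie in a square of side $2K+L/80$. Counting the very good points now yields

$$(L-2)^2-70000\,KL\le(20K+L/8+1)^2 .$$

If $K\le10^{-6}L$, the left side exceeds $L^2/2$ and the right side is below $L^2/10$, a contradiction. □

We now define the network $G_L$. Let $\beta=24L+\frac12$. For each $x\in\{0,\dots,3L\}^2$ there are two stations, $x^-$ and $x^+$. Whenever both ends exist, we include the following tracks:

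- type 0, from $x^-$ to $(x+(1,1))^+$, with running time $9\beta$;
- type 1, from $x^+$ to $(x+(1,0))^-$, with running time $2\beta$;
- type 2, from $x^+$ to $(x+(0,1))^-$, with running time $2\beta$;
- type 3, from $x^-$ to $x^+$, with running time $2\beta$.

The network has $2(3L+1)^2$ stations and maximum degree 4. Tracks can be used both ways. We call the listed direction *forward*; this orientation is acyclic.

**Lemma 4** *There is a constant $c>0$ with the following property. Let $L\ge10$, and let $T$ assign integers to the tracks of $G_L$. Suppose that, for any two stations joined by a forward route, the minima of $T$ and of $t$ over all routes between them differ by at most $E$. Then $E\ge cL-1$. The same holds if the minima are taken over forward routes only.*

*Proof* The argument is the same in both cases. We may assume $E\le L$, so that $\beta/6>4E$. Table 1 defines five potentials. Along a forward track, each increases by a nonnegative amount that is at most the running time.

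**Table 1** Potentials on $G_L$ and their increases along forward tracks, in units of $\beta$

| | Value at $x^-$ | Added at $x^+$ | Type 0 | Type 1 | Type 2 | Type 3 |
|---|---|---|---|---|---|---|
| Running time | | | 9 | 2 | 2 | 2 |
| $\pi_1$ | $3x_1+4x_2$ | 2 | 9 | 1 | 2 | 2 |
| $\pi_2$ | $4x_1+3x_2$ | 2 | 9 | 2 | 1 | 2 |
| $\pi_3$ | $\frac{11}3(x_1+x_2)$ | $5/3$ | 9 | 2 | 2 | $5/3$ |
| $\pi_4$ | $4x_1+2x_2$ | 2 | 8 | 2 | 0 | 2 |
| $\pi_5$ | $2x_1+4x_2$ | 2 | 8 | 0 | 2 | 2 |

*Three families of shortest routes.* For $f\in\{1,2,3\}$, an *$f$-route* is a forward route without tracks of type $f$. Its running time equals the increase of $\pi_f$ along it, so it is a microscopic shortest route. Therefore

$$\varepsilon(R)\ge-E\qquad\text{for every $f$-route } R. \tag{5}$$

In particular, (5) holds for each single track.

*Straight routes.* A forward route is *straight* if all its types belong to one of the pairs $\{0,1\}$, $\{0,2\}$, $\{3,1\}$, $\{3,2\}$. Every straight route is an $f$-route for some $f$. For a fixed pair, each station has at most one incoming and one outgoing forward track of these types. We claim that

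$$\varepsilon(R)\le E\qquad\text{for every straight route } R. \tag{6}$$

Associate with the four pairs the potentials $(\pi_2+\pi_3)/2$, $(\pi_1+\pi_3)/2$, $\pi_4$ and $\pi_5$, respectively. Call a step *foreign* unless it goes forward along a track whose type is in the pair of $R$. On a foreign step, the running time exceeds the increase of the associated potential by at least $\beta/6$. On all other steps the two are equal.

Let $R'$ be a $T$-minimal route from the start of $R$ to its end, and suppose it has $p\ge1$ foreign steps. It consists of these steps and at most $p+1$ straight routes. By (5),

$$T(R')\ge t(R)+p\beta/6-(2p+1)E>t(R)+E,$$

contrary to the hypothesis. So $R'$ has no foreign step. It therefore equals $R$, and (6) follows.

*Integer potentials.* For $f\in\{1,2,3\}$ and a station $y$, let

$$F_f(y)=\min\{\lceil\pi_f(y')\rceil+T(R):\ R\text{ is an $f$-route from some $y'$ to } y\},$$

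where the one-station route is allowed. Put $g_f=F_f-\pi_f$. By (5), we have $-E\le g_f<1$. For a forward track $yy'$ whose type is not $f$, the slack

$$s_f(yy')=T_{yy'}+F_f(y)-F_f(y')=\varepsilon(yy')+g_f(y)-g_f(y')$$

is a nonnegative integer. By (6), these slacks sum to at most $2E+1$ along any straight $f$-route.

Every track whose type is not $f$ belongs to one of the four pairs that avoids $f$. The tracks of a pair are partitioned into maximal straight routes. There are $O(L)$ of these, because each starts at a station $x^\pm$ with $x_1=0$ or $x_2=0$. Hence the sum $S$ of all slacks, over all three values of $f$, satisfies

$$S=O\bigl((E+1)L\bigr). \tag{7}$$

Moreover, along a forward track whose type is neither $f$ nor $f'$, the function $g_f-g_{f'}$ changes by the integer $s_{f'}-s_f$.

*The deformation.* For $0\le i,j\le L$, let $y_{ij}$ be the station $(2i+j,\,i+2j)^-$, and set

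$$u_1(i,j)=(g_2-g_3)(y_{ij}),\qquad u_2(i,j)=(g_3-g_1)(y_{ij}).$$

Then $|u_1|,|u_2|\le E+1$, and $u_1+u_2$ is given by $g_2-g_1$. We use three families of short routes:

- from $y_{ij}$ to $y_{i+1,j}$, along one track of type 0 and one of type 1;
- from $y_{ij}$ to $y_{i,j+1}$, along one track of type 0 and one of type 2;
- from $y_{ij}$ to $y_{i+1,j+1}$, going three times forward along type 0 and then backward along type 3.

Within each family, no two routes share a track. The first family avoids types 2 and 3, the second avoids types 3 and 1, and the third avoids types 2 and 1. Consequently, each of the functions $\partial_1u_1$, $\partial_2u_2$ and

$$\gamma(i,j)=(u_1+u_2)(i+1,j+1)-(u_1+u_2)(i,j)$$

is integer-valued, and its absolute values sum to at most $S$ over its domain. Since

$$(\partial_2u_1+\partial_1u_2)(i,j)=\gamma(i,j)-\partial_1u_1(i,j+1)-\partial_2u_2(i+1,j),$$

the function $\sigma$ of Lemma 3 is integer-valued, with sum at most $5S$.

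Finally, from $y_{ij}$ to $y_{i,j+1}$ the potential $\pi_2$ increases by $10\beta$ and $\pi_3$ increases by $11\beta$. As $F_2$ and $F_3$ are integer-valued, $\partial_2u_1\in\beta+\mathbb Z$, and so $|\partial_2u_1|\ge\frac12$. By (7), Lemma 3 applies with $K=O(E+1)$. This gives $E+1\ge cL$. □

**Theorem 2** *For every sufficiently large $n$, there is a network with $n$ stations, maximum degree 4, running times in $\frac12\mathbb Z$ of size $O(\sqrt n)$ and headways $\frac32$, on which every transformation has*

1. *global error $\Omega(\sqrt n)$ on some demand of one train, and*
2. *for every $m$, global error at least $(m-1)/4$ on some demand of at most $m$ trains.*

*Proof* Take the largest $L$ with $2(3L+1)^2<n$. Attach a path with unit running times to $G_L$ at $(0,0)^-$, so that there are $n$ stations. This creates no new routes between stations of $G_L$. For one train released at time 0, the two optimal values are the microscopic and macroscopic distances. So the first claim follows from Lemma 4.

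A track $j$ of the attached path is the only route between its ends. If $p$ trains are released at time 0 to cross it in the same direction, then $v(P_\delta)=t_j+\frac32(p-1)$ and $v(P_\Delta)=T_j+H_j(p-1)$. Since $H_j$ is an integer, the signed errors for $p=1$ and $p=m$ differ by at least $(m-1)/2$. □

Theorems 1 and 2 together determine the global error.

**Corollary 2** *Fix a constant $H\ge2$. On networks with $n$ stations and headways at most $H$, and for demands of at most $m$ trains, the smallest global error that can be guaranteed is $\Theta(\sqrt n+m)$.*

Exact ties are not essential for the lower bound. After refining $\delta$, we can make all shortest routes unique by changing each running time by less than $1/n$. This changes every distance by less than 1. The rounding obtained from [5, 11] then has error $\tilde O(n^{1/4})$ on every microscopic shortest route. By Theorem 2, it nevertheless underestimates some optimal value by $\Omega(\sqrt n)$. This is a large-scale form of the paradox observed in [3].

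## 5 Fixed Train Orders

The same law holds when routes and train orders are fixed and only the release times vary, as in the propagation of delays. Different train types, single tracks and connections can then all be described by an *event network*. We take this to be an acyclic digraph on $n$ events, in which an arc $xy$ requires $y$ to occur at least $t_{xy}$ after $x$. Given release times $r_x$, the earliest time of an event $y$ is the maximum of $r_x+t(R)$ over all events $x$ and all paths $R$ from $x$ to $y$, including the trivial path.

**Theorem 3** *Every event network with durations at least 1 has nonnegative integer durations, computable in polynomial time, that change no earliest event time by more than $7\sqrt n+1$, whatever the release times. Conversely, for every sufficiently large $n$ there is such a network, with maximum degree 4 and durations in $\frac12\mathbb Z$, on which every choice of integer durations changes some earliest event time by $\Omega(\sqrt n)$ for suitable integer release times.*

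*Proof* Let the canonical paths now be the longest paths, with lexicographic tie-breaking. By acyclicity, two of them visit their common events in the same order, so they again meet in a single subpath. Choose lines as in Theorem 1 and round internal arcs cumulatively, but give each link the duration $\lfloor t_{xy}\rfloor-1$.

Every link then has error in $(-2,-1]$ and every run has error in $(-1,1)$. A path has at most one more run than links, so $\varepsilon(R)<1$ for all paths $R$. The counts in Lemma 2 give $\varepsilon(R)\ge-7\sqrt n-1$ for canonical paths. This proves the upper bound.

For the lower bound, orient $G_L$ forward and add isolated events as needed. Define the integer-valued function $\lambda(x^-)=8\beta(x_1+x_2)$, $\lambda(x^+)=\lambda(x^-)+4\beta$. Give the arc $yy'$ the duration

$$t'_{yy'}=\lambda(y')-\lambda(y)-t_{yy'},$$

which is $11\beta$ for type 0 and $2\beta$ otherwise. Suppose that integer durations $T'$ preserve all earliest times within $E$. By releasing one event much later than all others, we see that they preserve all longest-path lengths within $E$. Then $T_{yy'}=\lambda(y')-\lambda(y)-T'_{yy'}$ satisfies the forward version of Lemma 4, and so $E\ge cL-1$. □

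## 6 Planar and One-Way Networks

The network $G_L$ is not planar, and Theorem 1 assumes that running times do not depend on the direction. If retranslation is required, we can settle the role of both features. Planarity does not reduce the error, whereas one-way tracks make it linear.

**Theorem 4** *Consider transformations that have margin $E$ and global error at most $E$ on every demand of one train.*

1. *On planar networks, the smallest $E$ that can be guaranteed is $\Theta(\sqrt n)$.*
2. *If tracks may be one-way, it is $\Theta(n)$, even on planar networks.*

*Proof* The upper bounds follow from Theorem 1 and from rounding all times up, respectively.

For the lower bounds we may assume $E\le n$. The margin, applied to a single train, gives $\varepsilon(R)\ge-E$ for every route $R$. We use only the running times $M$ and $M+\frac12$, where $M=3n$. If $R$ is the unique route with the fewest tracks between its ends, every other route between them is longer by more than $2E$. Such a route has macroscopic time greater than $t(R)+E$. Hence $R$ remains shortest, and $\varepsilon(R)\le E$.

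We also use the following observation. If the running times of two routes differ by $\frac12$, their errors differ by at least $\frac12$. The smaller error is then at least $\frac14$ below the mean of the two.

For the first claim, take the square grid on $\{0,\dots,L\}^2$. Horizontal tracks in odd rows have time $M+\frac12$, and all other tracks have time $M$. Each of the $L^2$ cells offers two routes from its lower left to its upper right corner, and their times differ by $\frac12$. Choose the one with the smaller error.

The lower sides of all cells form $L$ full rows, and similarly the other three sides form $L$ full rows or columns each. Every row and column has error at most $E$, so the mean errors of the cells sum to at most $2LE$. The chosen routes join along the diagonals into $2L-1$ routes. Therefore

$$-2LE\le2LE-L^2/4,$$

which gives $E\ge L/16$.

For the second claim, take the stations $(i,a)$ with $0\le i\le3L+2$ and $a\in\mathbb Z/2\mathbb Z$. There are one-way tracks of two kinds:

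- $\mathsf F$, from $(i,a)$ to $(i+1,a)$, with time $M$;
- $\mathsf B$, from $(i,a)$ to $(i-1,a+1)$, with time $M$ for even $i$ and $M+\frac12$ for odd $i$.

The network is planar: place the two stations with index $i$ at $(\pm(i+1),0)$ for even $i$, and at $(0,\pm(i+1))$ for odd $i$. A route that uses only one kind of track is the unique route with the fewest tracks between its ends.

For each of the $6L$ stations $(i,a)$ with $i<3L$, the words $\mathsf{FBFFF}$ and $\mathsf{FFBFF}$ describe two routes to $(i+3,a+1)$ whose times differ by $\frac12$. Again choose the one with the smaller error. For a fixed word and a fixed position in it, the tracks obtained as $(i,a)$ varies form two routes of a single kind. So the mean errors sum to at most $10E$.

Each chosen route uses only the indices $i,i+1,i+2$ before its last station. The chosen routes therefore join into six simple routes, and

$$-6E\le10E-6L/4.$$

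This gives $E\ge3L/32$. In both constructions, other values of $n$ are reached by attaching a path. □

Table 2 collects the bounds. Two cases remain open. If only optimal values must be preserved and no retranslation is required, we do not know the right order for planar networks or for networks with one-way tracks.

**Table 2** Worst-case error of the best transformation, in units of $\Delta$

| Setting | Retranslation required | Error |
|---|---|---|
| Networks with bounded headways, $m$ trains | either | $\Theta(\sqrt n+m)$ |
| The same, with treewidth $w$ | either | $O(w^2\log^2n+m)$ |
| Acyclic event networks, durations at least $\Delta$ | no | $\Theta(\sqrt n)$ |
| Planar networks, one train | yes | $\Theta(\sqrt n)$ |
| Networks with one-way tracks, one train | yes | $\Theta(n)$ |
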